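# The size and the cost of universal kernel selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on a periodic grid of $N$ points is observed in Gaussian noise. We ask how many kernels a selection rule must examine in order to compete with *all* convolution kernels of bounded $\mathbb L_1$-norm, each kernel being judged by its largest pointwise risk.

Against nonnegative kernels, the best collection of $q$ kernels loses a factor $P$ with $\ln P\cdot\ln q\sim\frac12\ln^2N$, provided that $\ln N\ll\ln q\ll\ln^2N/\ln\ln N$. A Goldenshluger–Lepski rule attains this law. For each fixed $\eta>0$, the loss $N^\eta$ is attained in polynomial time, also against kernels of fixed order built from nonnegative ones.

Against signed kernels of norm at most $M>1$, the loss is at least $N^{1/2-\eta}$ for collections of size $\exp(c\ln^2N)$, and at most $N^\eta$ for size $\exp(C\ln^2N)$.

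For arbitrary statistical query algorithms, the first trade-off persists up to constants in the exponent, and the optimal loss against signed kernels with polynomially many queries is $N^{1/4+o(1)}$. All results hold in every fixed dimension, including dimension one.

## 1. Introduction

Let $G=(\mathbb Z/n\mathbb Z)^d$, $n\ge4$, and $N=n^d$. We consider estimation of $F:G\to\mathbb R$ from
$$Y(t)=F(t)+\varepsilon\sqrt N\,\xi(t),\qquad t\in G,\tag{1}$$
where $\varepsilon>0$ is known and the $\xi(t)$ are independent standard normal variables. This is the periodic white noise model averaged over the cells of a grid.

Norms, inner products and convolutions refer to the uniform probability measure on $G$, and $\delta=N\mathbf 1_{\{0\}}$ is the unit for convolution. A *kernel* is a real function on $G$ with mean one. The largest pointwise root mean squared error of the estimator $K*Y$ equals, up to a factor $\sqrt2$,
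$$R(K,F):=\|K*F-F\|_\infty+\varepsilon\|K\|_2 .$$
For a set $\mathcal K$ of kernels, put $R(\mathcal K,F):=\inf_{K\in\mathcal K}R(K,F)$.

Goldenshluger and Lepski (2008) introduced a selection rule that applies to very general collections of kernels. The statistician supplies the collection. Bandwidths give adaptation to smoothness, rotations give adaptation to an index, and each further structure calls for further kernels. This leaves open whether one collection can serve for all structures at once, and what it costs to use.

*Kernel classes.* We compete with the following classes, which involve no geometric or parametric assumption.

**Example 1.** $\mathcal K_1$ is the set of all nonnegative kernels. It contains averaging over an arbitrary set of shifts.

**Example 2.** $\mathcal K_j$ is the set of kernels $K$ such that
$$\delta-K=(\delta-K_1)*\cdots*(\delta-K_j),\qquad K_1,\dots,K_j\in\mathcal K_1 .$$
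Equal factors exploit higher smoothness, and different factors exploit additive structure. Taking $K_2=\dots=K_j\equiv1$ shows that $\mathcal K_1\subset\mathcal K_j$.

**Example 3.** $\mathcal K(M)$ is the set of all kernels with $\|K\|_1\le M$. This is condition (9) of Goldenshluger and Lepski (2008). Note that $\mathcal K(1)=\mathcal K_1$.

*Objective of the paper.* Define the price of replacing $\mathcal K$ by $q$ kernels as
$$P(q,\mathcal K):=\inf_{|\mathcal L|\le q}\ \sup_F\ \frac{R(\mathcal L,F)}{R(\mathcal K,F)}.$$
The members of $\mathcal L$ are arbitrary kernels, and the supremum is over all functions. By scaling, $P$ does not depend on $\varepsilon$. It limits what an oracle inequality over $q$ kernels can deliver. Our results are as follows.

(i) *Structure.* Fix $j$ and $\eta>0$. Every kernel in $\mathcal K_j$ is dominated, up to a factor $N^\eta$, by a combination of product kernels along a bounded number of directions. Hence a single polynomial-time estimator competes with all of $\mathcal K_j$ up to such a factor (Theorem 1).

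(ii) *An exact law.* If $\ln N\ll\ln q\ll\ln^2N/\ln\ln N$, then $\ln P(q,\mathcal K_1)\sim\ln^2N/(2\ln q)$ (Theorem 2).

(iii) *A jump.* For every fixed $M>1$, the price $P(q,\mathcal K(M))$ falls from nearly $\sqrt N$ to an arbitrarily small power of $N$ when $\ln q$ is of order $\ln^2N$ (Theorem 3).

(iv) *A computational barrier.* Procedures of a different design do not remove the trade-off, as long as they use the data through statistical queries (Theorem 4).

Section 2 introduces the product kernels. Section 3 contains the rule, the main results and a discussion of earlier work. Section 4 treats the continuous white noise model. The proofs occupy Sections 5 and 6 and the Appendix.

## 2. Preliminaries

For $\gamma,t\in G$, let $\gamma\cdot t=n^{-1}\sum_i\gamma_it_i\in\mathbb T:=\mathbb R/\mathbb Z$. Write $|\theta|$ for the distance from $\theta\in\mathbb T$ to zero, and $\mathbf e(\theta)=\exp(2\pi\mathrm i\theta)$. The Fourier transform is $\widehat f(\gamma)=N^{-1}\sum_tf(t)\mathbf e(-\gamma\cdot t)$, so that
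$$\max_\gamma|\widehat f(\gamma)|\le\|f\|_1\le\|f\|_2=\Big(\sum_\gamma|\widehat f(\gamma)|^2\Big)^{1/2}.$$
Positive constants $c,C$ may depend on the fixed parameters of a statement, such as $d,j,M,\eta$. They never depend on $N,q,r,\varepsilon$ or $F$.

The Fejér kernel $\Phi_m(\theta)=\sum_{|i|<m}(1-|i|/m)\mathbf e(i\theta)=\sin^2(\pi m\theta)/(m\sin^2\pi\theta)$ is nonnegative, and
$$\Phi_m(\theta)\ge 2m/5\qquad\text{if }|\theta|\le1/(2m).\tag{2}$$

*Product kernels.* Let $0\le a<b\le1/2$. Let $v$ be the even function on $\mathbb T$ that equals $1$ for $|\theta|\le a$, vanishes for $|\theta|\ge b$ and is linear in between. It is $(b-a)^{-1}$ times the convolution of the indicators of two centered arcs of lengths $b+a$ and $b-a$. By the Cauchy–Schwarz inequality, its Fourier coefficients $c_m$ satisfy
$$\sum_m|c_m|\le\sqrt{(b+a)/(b-a)}\le\exp\{a/(b-a)\}.$$
They are nonnegative if $a=0$.

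Given directions $x=(x_1,\dots,x_r)\in G^r$, define the kernel $V=V_x^{a,b}$ by
$$V*f(t)=\sum_{m\in\mathbb Z^r}c_{m_1}\cdots c_{m_r}\,f(t-m_1x_1-\dots-m_rx_r).$$
It resembles a rotated anisotropic kernel, except that $r$ may exceed $d$ and the steps $x_i$ need not be short. Its transform is $\widehat V(\gamma)=\prod_iv(\gamma\cdot x_i)$. In terms of the *Bohr sets*
$$B_a(x):=\{\gamma\in G:|\gamma\cdot x_i|\le a\text{ for all }i\},$$
we have
$$\mathbf 1_{B_a(x)}\le\widehat V\le\mathbf 1_{B_b(x)},\qquad\|V\|_1\le\exp\{ra/(b-a)\}.\tag{3}$$
For an integer $\ell\ge5$, we write $V_{x,\ell}$ for the kernel with
$$b=1/(2\ell),\qquad a=b/(r+1).\tag{4}$$
Thus $\|V_{x,\ell}\|_1\le e$.

## 3. Selection procedure and main results

### 3.1. Selection rule

We use a uniform-norm version of the rule of Goldenshluger and Lepski (2008, 2009). Let $\mathcal L$ be a finite collection, $M_{\mathcal L}=\max_{L\in\mathcal L}\|L\|_1$ and $\tau\ge1$. Given estimates $Z_L$ of $L*F$, put
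$$Q(L)=(1+M_{\mathcal L})\tau\varepsilon\|L\|_2,\qquad
\Delta(L)=\max_{L'\in\mathcal L}\big[\|Z_{L'}-L*Z_{L'}\|_\infty-Q(L')\big]_+ .$$
Let $\tilde L$ minimize $\Delta+Q$ over $\mathcal L$, and set $\tilde F_{\mathcal L}=Z_{\tilde L}$. The computation takes $O(|\mathcal L|^2N^2)$ arithmetic operations.

**Proposition 1.** *Let $\zeta=\max_L[\|Z_L-L*F\|_\infty-\tau\varepsilon\|L\|_2]_+$. Then*
$$\|\tilde F_{\mathcal L}-F\|_\infty\le6M_{\mathcal L}\{\tau R(\mathcal L,F)+\zeta\}.\tag{5}$$
*In model (1), with $Z_L=L*Y$ and $\tau^2=2\ln(M_{\mathcal L}N^2|\mathcal L|)$,*
$$\mathbb E\|\tilde F_{\mathcal L}-F\|_\infty\le12M_{\mathcal L}\tau R(\mathcal L,F).\tag{6}$$

The proof is standard and is given in the Appendix. The real problem is the choice of $\mathcal L$.

### 3.2. Universal collections

Let $\ell=\lceil5N^{1/r}\rceil$, and let $\mathcal L_{j,r}$ consist of the kernels $L$ with
$$\delta-L=(\delta-V_{x^{(1)},\ell})*\cdots*(\delta-V_{x^{(j)},\ell}),\qquad x^{(1)},\dots,x^{(j)}\in G^r .$$
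It has at most $N^{jr}$ members, each of $\mathbb L_1$-norm at most $5^j$.

**Theorem 1.** *Let $j\ge1$ and $d+2\le r\le\ln N$. For every $K\in\mathcal K_j$ there are $L\in\mathcal L_{j,r}$ and a function $S$ such that*
$$\|L\|_2\le C\|K\|_2,\qquad\delta-L=(\delta-K)*S,\qquad\|S\|_1\le C(N^{2/r}\ln^7N)^j.$$
*Consequently, the estimator selected from $\mathcal L_{j,r}$, which is computed in $O(N^{2jr+2})$ operations, satisfies*
$$\mathbb E\|\tilde F-F\|_\infty\le CN^{2j/r}(\ln N)^{7j+1}R(\mathcal K_j,F)\qquad\forall F.$$

**Remark 1.** A fixed large $r$ gives the loss $N^\eta$ in polynomial time. The choice $r=\lfloor\ln N/\ln\ln N\rfloor$ gives a polylogarithmic loss. The kernel $L$ does not depend on $F$, and its bias is at most $\|S\|_1$ times that of $K$ in every translation-invariant norm.

**Theorem 2.** *For every $q\ge1$, with $r=\lceil2\ln(3q)/\ln N\rceil$,*
$$P(q,\mathcal K_1)\ge\frac{N^{1/(r+d+4)}}{1344\,r}.\tag{7}$$
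*If $N\to\infty$ with $d$ fixed, $\ln q/\ln N\to\infty$ and $\ln q=o(\ln^2N/\ln\ln N)$, then*
$$P(q,\mathcal K_1)=\exp\Big\{\Big(\frac12+o(1)\Big)\frac{\ln^2N}{\ln q}\Big\}.\tag{8}$$
*In this regime, there is a collection of at most $q$ product kernels for which $\sup_F\mathbb E\|\tilde F-F\|_\infty/R(\mathcal K_1,F)$ is bounded by the right-hand side of (8).*

By (7), no collection of polynomial size has price $N^{o(1)}$. The next result shows that an arbitrarily small fixed allowance for negative weights changes the picture completely.

**Theorem 3.** *Fix $M>1$ and $\eta\in(0,1/2)$. For all large $N$,*
$$P(q,\mathcal K(M))\ge N^{1/2-\eta}\ \text{ if }\ln q\le c\ln^2N,\qquad
P(q,\mathcal K(M))\le N^{\eta}\ \text{ if }\ln q\ge C\ln^2N .$$
*In the second case, the collection can be chosen so that $\mathbb E\|\tilde F-F\|_\infty\le N^\eta R(\mathcal K(M),F)$ for all $F$.*

**Remark 2.** The collection $\{\delta\}$, which returns the raw data, has price $\sqrt N$. Below the threshold, therefore, no collection does substantially better in the worst case.

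### 3.3. General procedures

An estimator need not be built on a list of good kernels. To cover other designs, we use the statistical query model (Kearns (1998), Feldman *et al.* (2017)), with the tolerance set at the noise level.

Let $\mathbb P_F$ be the law of $(t,Y(t))$ for a uniform site $t\in G$, and let $\mathbb E_F$ be the corresponding expectation. A *query* is any function $g\in\mathbb L_2(\mathbb P_0)$. A *valid answer* is any number $z$ with
$$|z-\mathbb E_Fg|\le N^{-1/2}\|g\|_{\mathbb L_2(\mathbb P_0)}.\tag{9}$$
This models the statistic $N^{-1}\sum_tg(t,Y(t))$. In particular, the query $g(t,y)=\varphi(t)y$ returns $\langle\varphi,F\rangle$ to within $\varepsilon\|\varphi\|_2$, which is the standard deviation of $\langle\varphi,Y\rangle$.

A *$q$-query algorithm* asks at most $q$ queries and outputs an estimate of $F(0)$. It may be adaptive and randomized, and its other computations are unrestricted. Its *error* at $F$ is its mean absolute error under the least favorable valid answers. Let $P^*(q,\mathcal K)$ be the infimum, over such algorithms, of the supremum over $F$ of the error divided by $R(\mathcal K,F)$.

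**Theorem 4.** *Fix $j\ge1$, $M>1$, $\alpha\in(0,1]$ and $\eta\in(0,1/2)$. There are $c,C>0$ such that the following hold for all large $N$, with $q_N=\exp(c\ln^2N/\ln\ln N)$.*

(i) *If $N^{j(d+2)+1}\le q\le q_N$, then*
$$c\,\frac{\ln^2N}{\ln q}\le\ln P^*(q,\mathcal K_j)\le C\,\frac{\ln^2N}{\ln q}.$$

(ii) *Every algorithm with at most $q_N$ queries has error at least $\varepsilon N^{\min(\alpha,1/2)-\eta}$ at some $F$ with $R(\mathcal K(M),F)\le\varepsilon N^{\alpha/2}$. Conversely, one algorithm with $2N+1$ queries, based on convex programming, has error at most*
$$304\min\{R^2(K,F)/\varepsilon,\ \varepsilon\sqrt N\}\tag{10}$$
*for all $F$ and all kernels $K$. Moreover,*
$$N^{1/4-\eta}\le P^*(q,\mathcal K(M))\le304N^{1/4}\qquad\text{for }2N+1\le q\le q_N .$$

(iii) *If $\ln q\ge C\ln^2N$, then $P^*(q,\mathcal K(M))\le N^\eta$.*

**Remark 3.** Put $s=N^\alpha$, and ignore factors $N^\eta$. The class in (ii) can be estimated with accuracy $\varepsilon\sqrt s$, but polynomially many queries give only $\varepsilon\min(s,\sqrt N)$. The latter is the rate for the sum of the coordinates of an unstructured $s$-sparse vector (Collier, Comminges and Tsybakov (2017)). Thus the bound on $\|K\|_1$ carries statistical information that efficient query algorithms cannot use.

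### 3.4. Discussion

The oracle inequalities of Goldenshluger and Lepski (2008, 2009), and the abstract theory surveyed by Lepski (2022), start from a given collection and an upper function for its stochastic errors. They do not address the choice of the collection.

The closest work on competing with all filters is that of Juditsky and Nemirovski (2009). In our normalization, their convex program loses a factor $\|K\|_2^3\sqrt{\ln N}$, and they record the lower bound $\|K\|_2\sqrt{\ln N}$ for unrestricted filters. Ostrovsky *et al.* (2016) reduce the exponent to two under an additional subspace assumption. Ostrovskii (2024) obtains near-minimax tractable estimators for signals obeying an unknown recurrence. These results are local and need no periodicity.

For nonparametric kernels, however, $\|K\|_2$ is a power of $N$, so the pointwise bounds just quoted lose a fixed power of $N$. Theorem 1 makes that power arbitrarily small in polynomial time for $\mathcal K_j$. Theorem 4 shows that query algorithms cannot do the same for $\mathcal K(M)$. Query lower bounds are known for single-index models of growing dimension (Damian *et al.* (2024)), whereas the barrier here arises for a function of one variable. We know of no earlier bounds on $P$ or $P^*$.

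Several tools are borrowed.

- Level sets of a characteristic function, and their behavior under addition, go back to Halász (1977). The emergence of boundedly many directions parallels the inverse Littlewood–Offord theorems of Tao and Vu (2009) and the containment results of Sanders (2012). Our proof by random directions is direct and uses neither.
- Interpolation by Riesz products is classical (Rudin (1962)).
- The sampling in Section 6.3 is Maurey's empirical method, as used by Rudelson and Vershynin (2008). It is followed by the usual majority polynomial.
- The tensor-power bound on queries appears in Brennan *et al.* (2021).
- The proof of (10) uses the cone argument of Candès and Tao (2007).

The results have the following limits. The oracle uses one kernel for the whole grid, so we do not claim spatial adaptation. The exact constant is obtained only for $P(q,\mathcal K_1)$. The lower bounds in Theorem 4 concern the query model, not all polynomial-time algorithms. A factor $\ln\ln N$ separates the thresholds for $\ln q$ in parts (ii) and (iii).

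## 4. Application to the white noise model

Consider $Y(\mathrm dt)=F(t)\,\mathrm dt+\varepsilon W(\mathrm dt)$ on $\mathbb T^d$. Put $D_yF=F-F(\cdot-y)$ and
$$\mathcal U_j(F)=\inf_{K_1,\dots,K_j}\Big\{\big\|\mathbb E\,D_{y_1}\cdots D_{y_j}F\big\|_\infty+\varepsilon\max_i\|K_i\|_2\Big\}.$$
The infimum is over all probability densities on $\mathbb T^d$, and the $y_i\sim K_i$ are independent.

**Corollary 1.** *Fix $j\ge1$, $\beta\in(0,1]$ and $\eta>0$. There is an estimator, computed from cell averages in $\varepsilon^{-C}$ operations, with the following property for all small $\varepsilon$. If $|F(t)-F(t')|\le H|t-t'|_\infty^\beta$ for all $t,t'$, then*
$$\mathbb E\|\tilde F-F\|_\infty\le C\varepsilon^{-\eta}\{\mathcal U_j(F)+H\varepsilon\}.$$

**Proof.** Take $n=\lceil\varepsilon^{-1/\beta}\rceil$. The cell averages of $Y$ obey (1), with $F$ replaced by its cell averages $\bar F$, and $\|\bar F-F\|_\infty\le H\varepsilon$.

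The cell averages of $K_1,\dots,K_j$ define a kernel $K\in\mathcal K_j$ with $\|K\|_2\le2^j\max_i\|K_i\|_2$. Passing to these averages amounts to rounding each $y_i$ to the grid. This moves each of the $2^j$ arguments in $D_{y_1}\cdots D_{y_j}F$ by at most $j/n$. Hence $R(\mathcal K_j,\bar F)\le C\{\mathcal U_j(F)+H\varepsilon\}$. Apply Theorem 1 with a fixed $r>\max\{d+2,\,2jd/(\beta\eta)\}$. □

For example, suppose that all $j$th differences of $F$ with steps in a measurable set $A$ are bounded by $b$. Then $\mathcal U_j(F)\le b+\varepsilon\operatorname{vol}(A)^{-1/2}$, whatever the shape of $A$.

In particular, let $F$ have Hölder smoothness $\alpha_1,\dots,\alpha_d\ge\beta$ along an unknown orthonormal frame, and let $j\ge d\lceil\max_i\alpha_i\rceil$. Take for $A$ the centered box with sides $h_i$ in that frame, and split each difference into $d$ differences along the axes. Every resulting term contains at least $\lceil\alpha_i\rceil$ differences along some axis $i$. Hence $b\le C\sum_ih_i^{\alpha_i}$, and the risk is
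$$O\big(\varepsilon^{2\bar\alpha/(2\bar\alpha+1)-\eta}\big),\qquad1/\bar\alpha=\sum_i1/\alpha_i .$$
Sums of $p$ such functions, with unrelated frames, are covered by order $pj$. None of these structures enters the construction of the estimator.

## 5. Proof of Theorem 1

For $K\in\mathcal K_1$, let $y$ have density $K$ and define
$$\psi(\gamma)=1-\operatorname{Re}\widehat K(\gamma)=\tfrac12\mathbb E|1-\mathbf e(\gamma\cdot y)|^2,\qquad\Sigma(u)=\{\gamma:\psi(\gamma)\le u\}.$$
The function $\sqrt\psi$ is even and, by Minkowski's inequality, subadditive. Also $0\in\Sigma(u)$ and
$$\psi\le|1-\widehat K|\le\sqrt{2\psi}.\tag{11}$$

The first lemma encloses a low level set of $\psi$ in a Bohr set that is not much larger than a high level set.

**Lemma 1.** *Let $K\in\mathcal K_1$ and $0<u\le1$. Let $\ell\ge5$ and $r\ge d+2$ be integers with $N(5/\ell)^r\le|\Sigma(u)|$. With $a,b$ as in (4) and $J=\lceil\log_2N\rceil$, put*
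$$u_0=\frac{ua^2}{8r(J+1)^2\ln N}.$$
*Then the proportion of $x\in G^r$ satisfying*
$$\Sigma(u_0)\subset B_a(x),\qquad|B_b(x)|\le5^{d+4}|\Sigma(u)|\tag{12}$$
*is at least $\frac14(2|\Sigma(u)|)^{-r}$.*

**Proof.** $1^0$. Put $s=u^{-1}\ln N$ and define $H$ by $\widehat H=e^{-s\psi}$. This is a probability density, namely the compound Poisson law with rate $s$ and jump density $(K(t)+K(-t))/2$. We have $\widehat H\le1/N$ outside $\Sigma(u)$, so $\|H\|_2^2\le2|\Sigma(u)|$. Draw $x_1,\dots,x_r$ independently from $H$.

$2^0$. For $\gamma\in G$, let $m(\gamma)\le n$ be the least positive integer with $m(\gamma)\gamma\in\Sigma(u)$. Put $m'=\min\{m(\gamma),\ell\}$. Then
$$\mathbb E\Phi_{m'}(\gamma\cdot x_1)\le1+(m'-1)/N\le2,$$
and (2) gives $\mathbb P(|\gamma\cdot x_1|\le b)\le5/m'$.

Multiplication by $m$ is at most $m^d$-to-one on $G$. Therefore at most $m^d|\Sigma(u)|$ frequencies have $m(\gamma)=m$. Since $r\ge d+2$,
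$$\mathbb E|B_b(x)|\le|\Sigma(u)|\sum_{m\ge1}m^d\min(1,5/m)^r+N(5/\ell)^r\le2\cdot5^{d+2}|\Sigma(u)|.$$
By Markov's inequality, the second condition in (12) fails with probability at most $1/4$.

$3^0$. Put $\Sigma_k=\Sigma(k^2u_0)$, so that $\Sigma_1+\Sigma_k\subset\Sigma_{k+1}$. Since $|\Sigma_1|\ge1$ and $|\Sigma_{J+1}|\le2^J$, there is $k\in\{1,\dots,J\}$ with $|\Sigma_{k+1}|\le2|\Sigma_k|$.

Call $\gamma\in\Sigma_{k+1}$ *bad* if $\gamma\notin B_{a/2}(x)$. We have $1-\cos2\pi\theta\ge8|\theta|^2$ and $\mathbb E[1-\cos(2\pi\gamma\cdot x_1)]\le s\psi(\gamma)$. Hence each $\gamma\in\Sigma_{k+1}$ is bad with probability at most
$$rs(J+1)^2u_0/(2a^2)=1/16 .$$
With probability at least $3/4$, there are therefore fewer than $|\Sigma_k|/2$ bad frequencies.

On this event, for *every* $\gamma\in\Sigma_1$ there is $\gamma'\in\Sigma_k$ such that neither $\gamma'$ nor $\gamma'+\gamma$ is bad. Subtracting, we get $\gamma\in B_a(x)$.

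$4^0$. The set $X\subset G^r$ defined by (12) thus has probability at least $1/2$ under $H^{\otimes r}$. By the Cauchy–Schwarz inequality, $1/4\le\|H\|_2^{2r}|X|/N^r$. □

The second lemma turns the inclusion in (12) into a comparison of biases.

**Lemma 2.** *If $K\in\mathcal K_1$ and $\Sigma(u_0)\subset B_a(x)$, then $\delta-V_{x,\ell}=(\delta-K)*S$ with $\|S\|_1\le3u_0^{-1}\ln N$.*

**Proof.** Write $V=V_{x,\ell}$ and $T=\ln N/(2u_0)$. Let $E_t=e^{-t}\sum_{k\ge0}t^kK^{*k}/k!$ and $A=\int_0^TE_t\,\mathrm dt$. Then
$$\|A\|_1=T,\qquad(1-\widehat K)\widehat A=1-\widehat E_T,\qquad|\widehat E_T|=e^{-T\psi}.$$
Define $A'$ by $\widehat{A'}=(1-\widehat V)\widehat E_T/(1-\widehat K)$ outside $\Sigma(u_0)$ and $\widehat{A'}=0$ on $\Sigma(u_0)$. By (11), $|\widehat{A'}|\le N^{-1/2}/u_0$, so $\|A'\|_1\le1/u_0$.

Since $\widehat V=1$ on $\Sigma(u_0)$, the function $S=(\delta-V)*A+A'$ satisfies the required identity. Its norm is at most $(1+e)T+1/u_0\le3u_0^{-1}\ln N$. □

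If $r\le C\ln N$, the two lemmas give
$$\|S\|_1\le Cu^{-1}\ell^2\ln^7N.\tag{13}$$

**Proof of Theorem 1.** Let $K\in\mathcal K_j$ have factors $K_i$, with level sets $\Sigma^{(i)}$, and take $u=4^{-j}/2$. On $\Sigma^{(i)}(u)$, inequality (11) gives $|1-\widehat K|\le2^{-j}2^{j-1}=1/2$. Therefore
$$|\Sigma^{(i)}(u)|\le4\|K\|_2^2.\tag{14}$$

Since $N(5/\ell)^r\le1$, Lemma 1 provides directions $x^{(i)}$ for each $K_i$. Let $L$ be the corresponding member of $\mathcal L_{j,r}$. Its transform takes values in $[0,1]$ and vanishes outside $\bigcup_iB_b(x^{(i)})$. Thus $\|L\|_2^2\le4j5^{d+4}\|K\|_2^2$.

For $S$, take the convolution of the $j$ functions given by Lemma 2, and use (13). Finally, $F-L*F=S*(F-K*F)$, so the risk bound follows from (6), where $\tau\le C\ln N$. □

## 6. Proofs of Theorems 2, 3 and 4

### 6.1. A function missed by a given collection

**Lemma 3.** *Let $\mathcal L$ consist of at most $q$ kernels. Let $w\ge2$ and $r\ge1$ be integers, and let $v>0$. Suppose that*
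$$(4w)^{r+d}\le N/2,\qquad q(4v/N)^r<1/2,$$
*and put $\kappa=\cos(\pi/(w+1))$. Then there is $F$ such that $R(\mathcal L,F)\ge\varepsilon\sqrt v$, while*
$$R(\mathcal K_1,F)\le20\varepsilon r\sqrt v/w^2+\varepsilon(2w)^{r/2},$$
$$R(\mathcal K(M),F)\le\varepsilon M(2w)^{r/2}\qquad\text{whenever }M\ge(2-\kappa)/\kappa .$$

**Proof.** Draw $\lambda_1,\dots,\lambda_r$ independently and uniformly from $G$. The sums $\sum_im_i\lambda_i$ with $|m_i|<w$ fail to be distinct with probability at most $(4w)^r(2w)^d/N\le1/2$.

If $\|L\|_2^2\le v$, then $|\widehat L|\ge1/2$ at no more than $4v$ frequencies. All the $\lambda_i$ are among these with probability at most $(4v/N)^r$. We can therefore fix the $\lambda_i$ so that the sums are distinct, and so that each $L\in\mathcal L$ with $\|L\|_2^2\le v$ has $|\widehat L(\lambda_i)|<1/2$ for some $i$.

Put $F(t)=4\varepsilon\sqrt v\sum_i\cos(2\pi\lambda_i\cdot t)$. For such $L$ and $i$,
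$$\|L*F-F\|_\infty\ge|\widehat L(\lambda_i)-1|\,\widehat F(\lambda_i)\ge\varepsilon\sqrt v .$$
The other members of $\mathcal L$ have $\varepsilon\|L\|_2>\varepsilon\sqrt v$. Hence $R(\mathcal L,F)\ge\varepsilon\sqrt v$.

Let $s_m=\sin(\pi m/(w+1))$, and consider the Fejér–Korovkin polynomial
$$\phi(\theta)=\Big|\sum_{m=1}^ws_m\mathbf e(m\theta)\Big|^2\Big/\sum_{m=1}^ws_m^2 .$$
It is nonnegative, has mean one and has degree less than $w$. Its coefficients at $\pm1$ equal $\kappa$, because $s_{m-1}+s_{m+1}=2\kappa s_m$.

Since the sums are distinct, the Riesz product $\Pi(t)=\prod_i\phi(\lambda_i\cdot t)$ satisfies
$$\Pi\in\mathcal K_1,\qquad\|\Pi\|_2^2\le(2w)^r,\qquad\Pi*F=\kappa F .$$
As $1-\kappa\le5/w^2$, this gives the bound for $\mathcal K_1$. The kernel $K=(\Pi-1+\kappa)/\kappa$ satisfies $K*F=F$, $\|K\|_1\le M$ and $\|K\|_2\le M\|\Pi\|_2$. This gives the last bound. □

### 6.2. Proof of Theorem 2

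$1^0$. *Lower bound.* Put $y=N^{1/(2(r+d+4))}$. If $y<8$, then (7) holds because $P\ge1$, as is seen from $F=0$.

Otherwise, apply Lemma 3 with $v=\sqrt N/4$ and $w=\lfloor y/4\rfloor\ge y/8$. Its conditions hold, since $qN^{-r/2}\le1/3$ and $(4w)^{r+d+4}\le\sqrt N$. The latter inequality also gives $(2w)^r\le v/w^4$. Hence $P\ge w^2/(21r)$, which implies (7).

In the regime of (8), we have $r\sim2\ln q/\ln N\to\infty$ and $\ln r=o(\ln^2N/\ln q)$. The lower bound in (8) follows.

$2^0$. *Upper bound.* We thin out the directions. Fix an integer $\ell\ge10$. For $v=1,\dots,N$, put
$$r_v=\max\Big\{d+2,\ \Big\lceil\frac{\ln(N/v)}{\ln(\ell/5)}\Big\rceil\Big\}\le C\ln N .$$
For $\Gamma\subset G$, let $X(\Gamma,v)$ be the set of $x\in G^{r_v}$ with $\Gamma\subset B_a(x)$ and $|B_b(x)|\le5^{d+4}v$. Here $a,b$ are given by (4) with $r=r_v$.

Draw $4N(2v)^{r_v}$ independent uniform points of $G^{r_v}$. They miss a given set of proportion at least $\frac14(2v)^{-r_v}$ with probability at most $e^{-N}$. There are only $2^N$ sets $\Gamma$. Hence some sample meets every $X(\Gamma,v)$ of at least that proportion. Fix such a sample for each $v$, and let $\mathcal L$ consist of the corresponding kernels $V_{x,\ell}$.

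Since $\ln(2v)\ln(N/v)\le\frac14\ln^2(2N)$,
$$\ln|\mathcal L|\le\frac{\ln^2(2N)}{4\ln(\ell/5)}+(d+4)\ln(2N).\tag{15}$$

Given $K\in\mathcal K_1$, apply Lemma 1 with $u=1/8$, $v=|\Sigma(u)|$ and $r=r_v$. It shows that the sample meets $X(\Sigma(u_0),v)$. By (13) and (14), some $L\in\mathcal L$ then satisfies
$$R(L,F)\le C\ell^2(\ln^7N)\,R(K,F)\qquad\forall F .$$

Choose the least $\ell\ge10$ for which the right-hand side of (15) is at most $\ln q$. In the stated regime, $\ln\ell\sim\ln^2N/(4\ln q)$ and $\ln\ln N=o(\ln\ell)$. This proves (8). The additional factor in (6) is $O(\ln N)$ and is absorbed by the $o(1)$. □

### 6.3. Proof of Theorem 3

$1^0$. *Lower bound.* In Lemma 3, fix $w$ so large that $(2-\kappa)/\kappa\le M$. Take $v=N^{1-\eta}/4$ and the largest $r$ with $(4w)^{r+d}\le N^{\eta/2}$. Then $r\ge c\ln N$. For $q<N^{\eta r}/2$, we obtain
$$P(q,\mathcal K(M))\ge N^{1/2-3\eta/4}/(2M)\ge N^{1/2-\eta}.$$

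$2^0$. *The collection.* Define $\theta$, $k$ and $m$ by
$$16M\theta=(16M^2)^{-4/\eta},\qquad k=\Big\lceil\frac{\ln N}{\ln(1/(16M\theta))}\Big\rceil,\qquad m=\lceil4M^2\theta^{-2}\ln(8N)\rceil .$$
Then $(16M\theta)^k\le1/N$ and $(16M^2)^k\le CN^{\eta/4}$. Consider the polynomials
$$h(z)=\sum_{i=0}^{k-1}\binom{2k-1}{i}z^i(1-z)^{k-1-i},\qquad p(z)=z^kh(1-z)=1-(1-z)^kh(z).$$
The last identity is the binomial expansion of $(z+(1-z))^{2k-1}$.

Let $K'$ range over the at most $(3N)^m$ functions
$$K'=\frac Mm\sum_{i=1}^m\sigma_i\,\delta(\cdot-y_i),\qquad\sigma_i\in\{-1,0,1\},\ y_i\in G,$$
and write $z'=\widehat{K'}$. Both $K'$ and $\delta-K'$ have $\mathbb L_1$-norm at most $2M$. Hence $h(z')$ and $h(1-z')$ are transforms of functions of $\mathbb L_1$-norm at most $(8M)^k$. In particular,
$$|p(z')|\le1/N\ \text{ where }|z'|\le2\theta,\qquad|1-p(z')|\le1/N\ \text{ where }|1-z'|\le2\theta.\tag{16}$$

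Define the real function $L$ by $\widehat L=1$ where $|1-z'|\le2\theta$, and $\widehat L=p(z')$ elsewhere. Let $\mathcal L$ consist of those $L$ with $\widehat L(0)=1$. By (16), $|\widehat L-p(z')|\le1/N$. Thus
$$M_{\mathcal L}\le(8M^2)^k+1\le CN^{\eta/4},\qquad\ln|\mathcal L|\le C\ln^2N .$$

$3^0$. *Variance.* Let $K\in\mathcal K(M)$ and $z=\widehat K$. Draw the pairs $(y_i,\sigma_i)$ independently, taking the value $(y,\operatorname{sign}K(y))$ with probability $|K(y)|/(NM)$, and the value $(0,0)$ otherwise. Then $\mathbb Ez'=z$, and Hoeffding's inequality gives
$$\mathbb P\big(\max_\gamma|z'-z|>\theta\big)\le4N\exp\{-m\theta^2/(4M^2)\}\le1/2 .$$
Fix $K'$ with $|z'-z|\le\theta$ everywhere. The corresponding $L$ belongs to $\mathcal L$.

Where $|z|\le\theta$, we have $|\widehat L|\le1/N$ by (16). There are at most $\|K\|_2^2/\theta^2$ other frequencies. Hence
$$\|L\|_2\le M_{\mathcal L}\|K\|_2/\theta+1\le CN^{\eta/4}\|K\|_2 .$$

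$4^0$. *Bias.* Put $\widehat S=(1-\widehat L)/(1-z)$ where $|1-z|>\theta$, and $\widehat S=0$ elsewhere. On the latter set $\widehat L=1$, so $\delta-L=(\delta-K)*S$. We compare $S$ with the function $U$ defined by
$$\widehat U=h(z')\sum_{i=0}^{k-1}(1-z')^i(z-z')^{k-1-i}.$$
It satisfies $\|U\|_1\le k(16M^2)^k$ and
$$(1-z)\widehat U=1-p(z')-(z-z')^kh(z').$$

Where $|1-z|>\theta$, this identity gives $|\widehat S-\widehat U|\le2/(\theta N)$. Where $|1-z|\le\theta$, we have $|\widehat U|\le(8M)^kk(2\theta)^{k-1}\le k/(\theta N)$. Therefore
$$\|S\|_1\le\|U\|_1+2k/\theta\le CN^{\eta/4}\ln N .$$

We conclude that
$$R(\mathcal L,F)\le CN^{\eta/4}(\ln N)\,R(\mathcal K(M),F)\qquad\forall F.\tag{17}$$
Together with (6), this proves the remaining assertions. □

### 6.4. Proof of Theorem 4: lower bounds

The functions of Lemma 3 have large Fourier coefficients, so a query algorithm finds them easily. We now spread the signal over a random Bohr set.

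**Lemma 4.** *Let $r\ge1$ be an integer and $k\ge2$ an even integer. Let $1\le s<N$, $w>1$ and $T\ge1$. Suppose that $w(s/N)^{1/r}\le1/2$, and put*
$$\Theta=4\cdot20^rN^{(k+d)/r},\qquad\mu=\frac{\min(s,\sqrt N)}{\Theta T},\qquad\sigma^2=\Theta w^rs .$$
*For every algorithm with $q\le T^k/4$ queries, there is $F$ at which its error is at least $\varepsilon\mu/4$, while*
$$R(\mathcal K_1,F)\le\varepsilon(r\mu/w+\sigma),\qquad R(\mathcal K(M),F)\le\varepsilon\sigma\ \text{ whenever }\ln M\ge r/(w-1).\tag{18}$$

**Proof.** $1^0$. *The functions.* Put $a=(s/N)^{1/r}\ge N^{-1/r}$ and $b=wa$. For $x$ uniform in $G^r$, define
$$f_x(t)=\frac1{|B_a(x)|}\sum_{\gamma\in B_a(x)}\mathbf e(\gamma\cdot t),\qquad F_x=\varepsilon\mu f_x .$$
These functions are real, and $F_x(0)=\varepsilon\mu$.

Call $x$ *regular* if $|B_b(x)|\le\sigma^2$. By Lemma A.1(ii),
$$\mathbb E|B_b(x)|\le(10w)^rs+N^{(1+d)/r}\le\sigma^2/2,$$
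so $x$ is regular with probability at least $1/2$.

For regular $x$, the function $F_x$ satisfies (18). Indeed, by (3), the kernel $V_x^{a,b}$ reproduces $F_x$ and has $\mathbb L_1$-norm at most $e^{r/(w-1)}$. The kernel $V_x^{0,b}$ is nonnegative, and its transform is at least $1-r/w$ on $B_a(x)$. Both kernels have $\mathbb L_2$-norm at most $\sigma$. The function $F=0$ also satisfies (18).

$2^0$. *Correlations.* Let $\Lambda_x=\mathrm d\mathbb P_{F_x}/\mathrm d\mathbb P_0$, and let $x'$ be an independent copy of $x$. A Gaussian integration gives
$$\chi(x,x'):=N\,\mathbb E_0(\Lambda_x-1)(\Lambda_{x'}-1)=N\sum_{l\ge1}\frac{(\mu^2/N)^l}{l!}\langle f_x^l,f_{x'}^l\rangle .$$
By Lemma A.1(i), $\widehat{f_x}$ is a probability vector with entries at most $1/s$. The same holds for the transform of $f_x^l$, which is supported in $B_{la}(x)$. Write $B_a(x,x')=B_a(x)\cap B_a(x')$, a Bohr set with $2r$ directions. Using Lemma A.1(i) again, with $2l\le2^l$, we get
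$$0\le\langle f_x^l,f_{x'}^l\rangle\le s^{-2}|B_{la}(x,x')|\le s^{-2}4^{rl}|B_a(x,x')|.$$
Since $4^r\mu^2\le N$, it follows that $0\le\chi\le2\cdot4^r\mu^2s^{-2}|B_a(x,x')|$. Lemma A.1(ii) now yields
$$(\mathbb E\chi^k)^{1/k}\le2\cdot4^r\mu^2\Big(\frac{100^r}N+\frac{N^{(k+d)/r}}{s^2}\Big)\le T^{-2}.$$

$3^0$. *One query.* Let $\|g\|_{\mathbb L_2(\mathbb P_0)}=1$. The Cauchy–Schwarz inequality in $\mathbb L_2(\mathbb P_0^{\otimes k})$ gives
$$\mathbb E_x\big[\sqrt N(\mathbb E_{F_x}g-\mathbb E_0g)\big]^k
=N^{k/2}\big\langle g^{\otimes k},\mathbb E_x(\Lambda_x-1)^{\otimes k}\big\rangle\le(\mathbb E\chi^k)^{1/2}\le T^{-k}.$$
Since $k$ is even, Markov's inequality shows that $\mathbb E_0g$ is a valid answer under $F_x$, except with probability at most $T^{-k}$ over $x$.

$4^0$. *The algorithm.* Answer each query by $\mathbb E_0g$ if this is valid, and by $\mathbb E_Fg$ otherwise. Fix the internal randomness of the algorithm. Under $F=0$, it then asks a fixed list of queries and returns a number $z$.

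With probability at least $3/4$ over $x$, all these answers are also valid under $F_x$, and the output is again $z$. Conditionally on $x$ being regular, this has probability at least $1/2$.

Now average over the internal randomness. The error at $F=0$ is at least $\mathbb E|z|$, and the error at some regular $F_x$ is at least $(\varepsilon\mu-\mathbb E|z|)/2$. One of these two numbers is at least $\varepsilon\mu/4$. □

*Lower bound in* (i). It suffices to treat $j=1$. Put $r=\lceil2048\,d\ln q/\ln N\rceil$. If $c$ is small, then
$$64(d+2)\le r\le\ln N/(32\ln\ln N).$$
Let $k$ be the largest even integer not exceeding $r/32-d$, so that $k\ge r/64$. Take
$$s=\sqrt N,\qquad T=N^{1/16},\qquad w=N^{1/(16r)}\ge\ln^2N .$$
For large $N$, we have $w(s/N)^{1/r}=w^{-7}\le1/2$ and $q\le N^{r/2048}\le T^k/4$. Also $\Theta\le N^{1/16}$, so that $\mu\ge N^{3/8}$ and $\sigma\le N^{5/16}\le\mu/w$. Lemma 4 gives
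$$P^*(q,\mathcal K_1)\ge\frac w{4(r+1)}\ge\sqrt w=N^{1/(32r)},$$
as required.

*Lower bound in* (ii). We may assume that $\eta<\alpha$. Put $\eta_0=\eta/7$ and $r=\lfloor\eta_0\ln N/\ln\ln N\rfloor$. Let $k$ be the largest even integer not exceeding $\eta_0r-d$, and take
$$s=N^{\alpha-3\eta_0},\qquad T=N^{\eta_0},\qquad w=\ln N .$$
For large $N$,
$$w^r\le N^{\eta_0},\qquad\Theta\le N^{2\eta_0},\qquad w(s/N)^{1/r}\le w^{-2},\qquad r/(w-1)\le\ln M .$$
Hence $\sigma\le N^{\alpha/2}$ and $\mu/4\ge N^{\min(\alpha,1/2)-\eta}$. Moreover, $\ln(T^k/4)\ge c\ln^2N/\ln\ln N$. Lemma 4 gives the claim. The same argument with $\alpha=1/2$ gives the lower bound on $P^*$. □

### 6.5. Proof of Theorem 4: upper bounds

$1^0$. Querying $L*F(t)$ for all $L\in\mathcal L$ and $t\in G$ takes $N|\mathcal L|$ queries, and (5) then holds with $\tau=1$ and $\zeta=0$. Part (iii) follows from (17).

For (i), use $\mathcal L_{j,r}$ with $r=\lfloor(\ln q/\ln N-1)/j\rfloor$. Then $d+2\le r\le\ln N/\ln\ln N$, so $\ln N\le N^{1/r}$. Theorem 1 gives $P^*\le N^{C/r}$.

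$2^0$. To prove (10), query the cosine and sine coefficients of $F$ and the value $F(0)$. This gives numbers $Z(\gamma)$ and $Z_0$ with
$$|Z(\gamma)-\widehat F(\gamma)|\le\varepsilon,\qquad|Z_0-F(0)|\le\varepsilon\sqrt N .$$
For $\rho\ge\varepsilon$, consider the following convex program in real functions $f_1,f_2$:
$$\min\sum_\gamma|\widehat f_1(\gamma)|\quad\text{subject to}\quad\|f_2\|_2\le2\rho,\quad\|f_2\|_\infty\le3\rho^2/\varepsilon,\quad\max_\gamma|\widehat f_1+\widehat f_2-Z|\le\varepsilon .$$

Suppose that $R(K,F)\le\rho$. The set $\Gamma=\{|\widehat K|\ge1/2\}$ has at most $4\rho^2/\varepsilon^2$ elements. Put $\widehat F_1=\widehat F\mathbf 1_\Gamma$, $F_2=F-F_1$ and $g=F-K*F$. Then
$$|\widehat F_2|\le2|\widehat g|,\qquad|\widehat F_2-\widehat g|\le2|\widehat K||\widehat g|.$$
Hence $\|F_2\|_2\le2\rho$ and $\|F_2\|_\infty\le\rho+2\rho\|K\|_2\le3\rho^2/\varepsilon$. Thus $(F_1,F_2)$ is feasible.

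Let $(f_1,f_2)$ be a solution and $h=f_1-F_1$. Minimality gives
$$\|h\|_\infty\le\sum_\gamma|\widehat h|\le2\sum_{\gamma\in\Gamma}|\widehat h|\le2\big(2\varepsilon|\Gamma|+4\rho|\Gamma|^{1/2}\big)\le32\rho^2/\varepsilon .$$
So $F(0)$ lies in the interval $I_\rho$ with center $f_1(0)+f_2(0)$ and radius $38\rho^2/\varepsilon$.

$3^0$. Start from zero and project successively onto $I_\rho$ for $\rho=2^i\varepsilon$, $i=0,\dots,\lceil\log_2N\rceil$, skipping infeasible programs. Finally, project onto $[Z_0-\varepsilon\sqrt N,\,Z_0+\varepsilon\sqrt N]$.

The last interval contains $F(0)$, and so does every $I_\rho$ with $\rho\ge R(K,F)$. A projection onto such an interval does not increase the error, and leaves it no larger than the length of that interval.

The error is therefore at most $2\varepsilon\sqrt N$. If $R(K,F)\le\varepsilon N$, some $\rho$ lies between $R(K,F)$ and $2R(K,F)$, and the error is also at most $304R^2(K,F)/\varepsilon$. This proves (10). Bounding the minimum in (10) by the geometric mean gives $P^*\le304N^{1/4}$. □

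## Appendix

**Proof of Proposition 1.** Write $M=M_{\mathcal L}\ge1$, $b(L)=\|F-L*F\|_\infty$ and $z_L=Z_L-L*F$. For all $L,L'\in\mathcal L$,
$$\|(\delta-L)*z_{L'}\|_\infty\le Q(L')+(1+M)\zeta .$$
Since $(\delta-L)*Z_{L'}=L'*(F-L*F)+(\delta-L)*z_{L'}$, we get $\Delta(L)\le Mb(L)+(1+M)\zeta$.

Apply $\delta-\tilde L$ to the identity $F=(F-L*F)+Z_L-z_L$. This gives
$$b(\tilde L)\le(1+M)b(L)+\Delta(\tilde L)+2Q(L)+(1+M)\zeta .$$
Add $\|z_{\tilde L}\|_\infty\le Q(\tilde L)+\zeta$ and use the definition of $\tilde L$. We obtain
$$\|\tilde F_{\mathcal L}-F\|_\infty\le(1+2M)b(L)+3Q(L)+(3+2M)\zeta,$$
which implies (5).

In model (1), $z_L(t)$ is centered normal with standard deviation $\varepsilon\|L\|_2\le\varepsilon M\sqrt N$. Hence
$$\mathbb E\zeta\le\varepsilon MN^{3/2}|\mathcal L|e^{-\tau^2/2}\le\varepsilon\le R(\mathcal L,F),$$
and (6) follows. □

**Lemma A.1.** *Let $0<a\le1/2$.*

(i) *For every $x\in G^r$ and every integer $l\ge1$, we have $|B_a(x)|\ge Na^r$ and $|B_{la}(x)|\le(2l)^r|B_a(x)|$.*

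(ii) *If $x$ is uniform in $G^r$, then for every integer $k\ge1$,*
$$\big(\mathbb E|B_a(x)|^k\big)^{1/k}\le N(10a)^r+a^{-k-d}.$$

**Proof.** (i) These bounds are standard. Map $\gamma$ to $(\gamma\cdot x_i)_i\in\mathbb T^r$. A cube of side $a$ receives at most $|B_a(x)|$ frequencies, since their differences lie in $B_a(x)$. A uniformly placed cube receives $Na^r$ frequencies on average. The image of $B_{la}(x)$ is covered by $(2l)^r$ such cubes.

(ii) Put $\ell=\lfloor1/(2a)\rfloor\ge1/(4a)$. Call a family $(\gamma_i)_{i\in I}$ *free* if $\sum_im_i\gamma_i\ne0$ for every nonzero integer vector with all $|m_i|<\ell$. For a free family, $\mathbb E\prod_{i\in I}\Phi_\ell(\gamma_i\cdot x_1)=1$. By (2) and the independence of the directions, the family lies in $B_a(x)$ with probability at most $(10a)^{r|I|}$.

Every $k$-tuple of frequencies has a maximal free subfamily, indexed by some set $I$, possibly empty. Each remaining member $\gamma$ satisfies a relation
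$$m_0\gamma=\sum_{i\in I}m_i\gamma_i,\qquad0<m_0<\ell,\quad|m_i|<\ell .$$
Given the subfamily, this leaves at most $\ell(2\ell)^{k-1}\ell^d\le a^{-k-d}$ possibilities for $\gamma$. Summing over $k$-tuples, we obtain
$$\mathbb E|B_a(x)|^k\le\sum_{I\subset\{1,\dots,k\}}\big(N(10a)^r\big)^{|I|}\big(a^{-k-d}\big)^{k-|I|}=\big(N(10a)^r+a^{-k-d}\big)^k.\qquad\square$$
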